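# Every Path Counts: Conditional Optimality of Path Expansion for Learning from Partial Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $L$ hidden layers, and with width and input dimension $n$, is efficiently learnable at fixed depth from $\tilde O(n^{L+1})$ examples if its activation signs are revealed during training. The learner fits one coefficient per path, although the network has only $O(Ln^2)$ weights. The known hardness result excludes polynomial dependence on $L$ but gives no bound at any fixed depth.

We prove matching conditional lower bounds. Assume that thin parallel pancakes, a much-studied Gaussian testing problem, are hard below their spectral threshold. Then, for every fixed $L\ge2$ and $\eta>0$, no polynomial-time distribution-free learner predicts the sign of the output from $O(n^{L+1-\eta})$ traced examples. With exact real labels, this hypothesis gives exponent $L$. A second hypothesis that we formulate, on noiseless equations over the group $A_5$, gives the full exponent $L+1$.

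We also show that the base $4$ in the known $4^L$ sample bound for residual attention is optimal among learners of comparable running time. This holds for hardmax under either hypothesis and for softmax under the second.

## 1 Introduction

Intermediate supervision can make a hard learning problem tractable. *Beyond Labels* (Anonymous, 2027; henceforth BL) proves this for teachers that reveal their gates. Given the activation signs of a ReLU network, the output is linear in a feature vector with one coordinate per path. Given the attention maps of a residual attention network, each score is linear in a feature vector of dimension $O(d^24^L)$. Linear algebra and linear programming then learn both models under any input distribution.

These learners ignore the fact that the path coefficients come from a few small matrices. At fixed depth, $\tilde O(n^2)$ examples suffice for classification if computation is free (Bartlett et al., 2019). In related problems, such as tensor completion, efficient algorithms use low rank to halve the exponent of the ambient dimension (Barak & Moitra, 2016). The hardness theorem of BL does not exclude such a saving here, or even a learner with $n^3$ examples at every fixed depth. We therefore ask:

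*Can an efficient learner use substantially fewer traced examples than there are paths?*

Under either of two average-case hypotheses, it cannot do so for all targets and distributions. Hypothesis 1 concerns parallel pancakes. Hypothesis 2 concerns equations over $A_5$ and is not a standard assumption. In the table, $\eta>0$ is arbitrary, the ReLU rows have fixed $L$ and $d=n$, and the attention rows omit polynomial factors.

| Trace and label | Upper bound from BL | Ruled out here | Hypothesis |
|---|---|---|---|
| ReLU signs, thresholded label | $\tilde O(n^{L+1})$ | $n^{L+1-\eta}$ | 1 or 2 |
| ReLU signs, exact label | $\tilde O(n^{L+1})$ | $n^{L+1-\eta}$ | 2 |
| ReLU signs, exact label | $\tilde O(n^{L+1})$ | $n^{L-\eta}$ | 1 |
| Hardmax routes | $4^L$ | $(4-\eta)^L$ | 1 or 2 |
| Exact softmax rows | $4^L$ | $(4-\eta)^L$ | 2 |

**Our contributions.**

- **A reduction that preserves degree.** A doubling strategy turns a hard-to-detect polynomial relation into an unpredictable label of the same degree (Theorem 1).
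- **ReLU signs.** We obtain the first three rows of the table. The exponent $L+1$ persists when all hidden activations are also revealed to polynomially many bits (Theorem 2).
- **Attention.** We obtain the last two rows (Theorem 3). BL gives no lower bound for softmax.
- **Evidence.** We check both hypotheses against standard classes of attacks. For Hypothesis 2, no single equation implies a relation of too low a degree, over any field (Proposition 1).

**Related work.** The closest result is Theorem 4 of BL, which simulates automata by networks whose traces do not depend on the target. We borrow that strategy, including its positive offset for ReLU states and its address blocks for attention.

Parallel pancakes are due to Diakonikolas et al. (2017). Diakonikolas & Kane (2022a) and Tiegel (2024) use such distributions to prove hardness of supervised learning. Buhai et al. (2024) and Kelner et al. (2024) turn a hidden linear relation into a sample lower bound for improper sparse regression. Daniely et al. (2013) derive sample–time tradeoffs from random constraint satisfaction. Our setting needs a relation of high degree, on inputs far shorter than the linearized feature vector, with no loss in the exponent.

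The doubling strategy and the hybrid argument are classical. Geometrically weighted sums are also a familiar source of hard threshold functions (Goldmann et al., 1992; Beigel, 1994).

## 2 Setup: Partial Traces and Hardness Hypotheses

**Networks.** We use the models of BL. A bias-free ReLU network computes $h^{(\ell)}=\mathrm{ReLU}(W_\ell h^{(\ell-1)})$ from $h^{(0)}=x\in\mathbb R^d$ and outputs $f^\star(x)=c^\top h^{(L)}$. Its trace records which neurons are active. The label is *exact* if it is $f^\star(x)$ and *thresholded* if it is $\operatorname{sign}f^\star(x)$. Corollary 2 of BL treats exact labels. Its bound extends to thresholded labels by fitting the readout as a halfspace in dimension $dn^L$.

A residual attention network on $N$ tokens in $\mathbb R^d$ computes

$$h_t^{(\ell)}=h_t^{(\ell-1)}+A_\ell\sum_i p_{\ell,t,i}\,h_i^{(\ell-1)}.$$

The row $p_{\ell,t,\cdot}$ is the hardmax or softmax of the scores $(h_t^{(\ell-1)})^\top W_\ell h_i^{(\ell-1)}$. The trace lists all rows, and the label is a linear function of $h_N^{(L)}$.

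**Matrix programs.** A *program* of degree $k$, with $S$ states and $D$ input bits, computes

$$f(x)=e_1^\top M_k(x)\cdots M_1(x)e_1,\qquad M_r(x)=\sum_{a=1}^D x_aM_{r,a},\quad M_{r,a}\in\mathbb Q^{S\times S}.$$

Other boundary vectors can be absorbed into $M_1$ and $M_k$. By taking block-diagonal matrices, a rational linear combination of degree-$k$ programs is a degree-$k$ program, and the numbers of states add.

**Hypotheses.** Each hypothesis has a fixed degree $k\ge2$ and a size $q\to\infty$. It compares samples from a planted distribution $P_\kappa$, all sharing one random key $\kappa$, with samples from a null distribution $Q$. We call the pair *hard* if, for every $\eta>0$, no polynomial-time algorithm distinguishes the two cases from $q^{k-\eta}$ samples with success probability $1-o(1)$.

Let $\zeta$ take the $k$ roots of the Hermite polynomial $\mathrm{He}_k$ with the Gauss–Hermite weights. It matches the first $2k-1$ moments of a standard Gaussian.

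**Hypothesis 1 (Thin pancakes).** *The key is a uniform unit vector $v\in\mathbb R^q$. A planted sample is standard Gaussian on $v^\perp$. Its component along $v$ is independently distributed as $\sqrt{1-\sigma^2}\,\zeta+\sigma g$, with $g\sim\mathcal N(0,1)$. The null is $\mathcal N(0,I_q)$. For every constant $C>0$, this pair is hard at thickness $\sigma=q^{-C}$.*

**Hypothesis 2 (Noiseless equations over $A_5$).** *The key consists of independent uniform elements $g_{r,i}\in A_5$, for $r\in[2k]$ and $i\in[q]$. A sample is $(i_1,\dots,i_{2k},b)$, with independent uniform indices. In the planted case, $b=g_{1,i_1}\cdots g_{2k,i_{2k}}$. In the null case, $b$ is independent and uniform. This pair is hard.*

**Conventions.** A *learner* may be improper and receives only the input at test time. For every target and input distribution, it has disagreement error at most $1/4$ with probability at least $3/4$. Running time includes prediction and may depend polynomially on encoding lengths. Learners and hypotheses refer to the same model of computation. As usual, we ignore exponentially small errors in sampling continuous distributions. Constants may depend on $k$, and $\tilde O$ hides polylogarithmic factors.

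## 3 Hiding the Label

### 3.1 Zero tests

Each planted distribution satisfies a degree-$k$ relation. For pancakes, $\mathrm{He}_k(\langle v,u\rangle)$ is nearly zero. For group equations, the first $k$ factors equal $b$ times the inverse of the last $k$.

**Lemma 1 (Zero tests).** *For each problem there are an encoding of samples by $\tilde O(q)$ bits, a degree-$k$ program $p_\kappa$ with $O(1)$ states and $O(\log q)$-bit entries, and an efficient randomized map $\tau$ on samples. The encoding and $\tau$ do not use the key, and $\tau$ preserves $Q$. For large $q$ and every key, the following hold.*

1. *Pancakes. Under $P_\kappa$, we have $|p_\kappa|\le q^{-C}\log^2q$ except with probability $q^{-\omega(1)}$. Under $\tau(P_\kappa)$, we have $\Pr[|p_\kappa|\ge4]\ge1/2$ and $\mathbb E|p_\kappa|\le C_0$, where $C_0$ depends only on $k$.*
2. *Group equations. Under $P_\kappa$, we have $p_\kappa=0$. Under $\tau(P_\kappa)$, we have $p_\kappa\in\{\pm1\}$.*

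The proof is in Appendix A.1. We call a sample from $P_\kappa$ a *pass* and a sample from $\tau(P_\kappa)$ a *bet*.

The direct reduction would ask the learner to tell bets from passes. That label is a threshold of $p_\kappa^2$, which has degree $2k$, so half the exponent would be lost. We instead combine several zero tests linearly.

### 3.2 The doubling sampler

A gambler who doubles a fair stake until the first win gains exactly one unit within $w$ rounds, except with probability $2^{-w}$. We let the label decide which outcome counts as a win.

Put $w=\lceil8(k+1)\ln q\rceil$. Draw independent keys $\kappa_1,\dots,\kappa_w$, shared by all examples. To generate an example, draw a uniform $y\in\{\pm1\}$, set $Z_0=0$, and repeat the following for $j=1,\dots,w$.

1. Draw $u_j\sim P_{\kappa_j}$. If the game has not yet been won, replace $u_j$ by $\tau(u_j)$.
2. Draw a uniform sign $s_j$ and set $Z_j=Z_{j-1}+K^{j-1}ys_j\,p_{\kappa_j}(u_j)$.

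For group equations, $K=2$ and the game is won when $Z_j$ first equals $1$. For pancakes, $K$ is a large integer constant and the game is won when first $Z_j\ge2K^{j-1}$.

The input $x$ starts with a constant bit $x_1=1$. It then has two blocks $x^{j,+}$ and $x^{j,-}$ per round. The block selected by $s_j$ encodes $u_j$, and the other is zero. Programs vanish at zero, so

$$f(x):=\sum_{j=1}^wK^{j-1}\big(p_{\kappa_j}(x^{j,+})-p_{\kappa_j}(x^{j,-})\big)=yZ_w.\tag{1}$$

Let $\mathcal D$ be the law of $x$ given the keys and conditioned on $Z_w\ge1$.

**Theorem 1 (Master lower bound).** *Assume Hypothesis 1 or 2 at degree $k$, and in the first case choose the constants $K$ and then $C$ sufficiently large. The function $f$ is a degree-$k$ program with $\tilde O(q)$ input bits, $O(\log q)$ states, and $O(\log q)$-bit entries. On the support of $\mathcal D$ it satisfies $|f|\ge1$, with equality in the group construction.*

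*For every $\eta>0$, no polynomial-time algorithm given $q^{k-\eta}$ examples $(x,\operatorname{sign}f(x))$ from $\mathcal D$ predicts a fresh label with probability at least $9/16$ for all large $q$. This probability includes the choice of keys.*

*Proof sketch.* The label affects the input only through the decisions to bet or pass. The decision in round $j$ depends only on earlier keys. Working backward from the last round, we can therefore replace each round by null samples, on which the decision has no effect. In the end the input is independent of the label. Appendix A.2 has the full proof.

## 4 Lower Bounds for Partial Traces

### 4.1 ReLU activation signs

A ReLU layer can multiply a hidden vector by every input bit while its signs reveal only those bits. The first preactivation is already linear in $x$, so $L$ hidden layers evaluate a program of degree $L+1$.

**Theorem 2 (ReLU networks).** *Fix $L\ge2$ and $\eta>0$. Consider bias-free ReLU networks with $L$ hidden layers, width at most $n$, and input dimension $n$, with all activation signs revealed in order. No polynomial-time learner uses*

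1. *$O(n^{L+1-\eta})$ examples with thresholded labels, under either hypothesis at degree $L+1$;*
2. *$O(n^{L+1-\eta})$ examples with exact labels, under Hypothesis 2 at degree $L+1$;*
3. *$O(n^{L-\eta})$ examples with exact labels, under Hypothesis 1 at degree $L$.*

*The degree of the running time may depend on $L$. Parts 1 and 2 remain true if the trace is also given at test time and includes every hidden activation rounded to the nearest multiple of $2^{-B}$, for any $B=\mathrm{poly}(n)$.*

The proof is in Appendix B. Exact hidden activations give a sample bound whose exponent does not grow with depth (BL, Corollary 1). Under our hypotheses, rounding them brings back the entire path dimension. The hard networks for precision $B$ have readout weights as large as $2^B\mathrm{poly}(n)$.

### 4.2 Residual attention

Attention can apply one matrix $M_r(x)$ in $\log_2D+2$ layers by summing over a binary tree of tokens. Both halves of a program can be evaluated in the same layers, and a single bilinear score multiplies them. This last step raises the base from $2$ to $4$.

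**Theorem 3 (Residual attention).** *Fix $c>0$ and $\eta\in(0,1)$. Assume that one of the two hypotheses holds at every degree. Then no learner for residual hardmax attention with revealed routes runs in time $\mathrm{poly}(d,N,2^L)$ and uses $O\big((dN)^c(4-\eta)^L\big)$ examples.*

*If Hypothesis 2 holds at every degree, the same is true for softmax attention with all rows revealed exactly.*

The proof is in Appendix C. Corollary 3 of BL attains base $4$ within this running time in both cases.

## 5 Evidence for the Hypotheses

Hypothesis 1 is an instance of the conjectured threshold for non-Gaussian component analysis. That threshold is supported by statistical-query and low-degree lower bounds (Diakonikolas et al., 2017, 2023; Damian et al., 2024). For thicker pancakes it is also supported by sum-of-squares lower bounds (Diakonikolas et al., 2024). The known lattice attacks need exponentially small thickness (Zadik et al., 2022; Diakonikolas & Kane, 2022b).

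Hypothesis 2 is a variant of Goldreich's (2000) generator, at the usual threshold for planted constraints of arity $2k$ (Feldman et al., 2015). Gaussian elimination would break it over any group with a nontrivial abelian quotient, which is why we use $A_5$. In the worst case, satisfiable systems over such perfect groups are NP-hard to solve better than a random assignment does (Bhangale & Khot, 2021). Following Applebaum & Lovett (2016), we check both statistical and algebraic attacks.

**Proposition 1.** *Fix $\eta\in(0,1)$, take $m=q^{k-\eta}$ samples, and put $\Delta=q^{\eta/(2k)}$.*

1. *For pancakes of any thickness, the projection of the likelihood ratio onto polynomials of degree at most $\Delta$ has norm $1+o(1)$ under the null.*
2. *For group equations, with probability $1-o(1)$ over the indices, any $\Delta$ planted right-hand sides are independent and uniform.*
3. *Over any field, let $F$ be a function on $A_5^{2k}$ that is a sum of functions of fewer than $k$ coordinates each. If $F$ vanishes whenever $g_1\cdots g_{2k}=b$, for some fixed $b$, then $F=0$.*

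Parts 1 and 2 are standard calculations. Part 3 shows that linearizing individual equations requires degree $k$, where there are $\Theta(q^k)$ monomials. The proofs are in Appendix D. Theorems 1–3 do not depend on this proposition.

## 6 Conclusion and Future Work

Under the stated hypotheses, the path learners of BL have the optimal exponent for ReLU signs and the optimal base for attention. Three limitations remain. Hypothesis 1 alone leaves a factor $n$ for exact ReLU labels and does not cover exact softmax rows. Both hypotheses specify a sharp threshold, and it would be valuable to replace them by a generic cryptographic assumption. Finally, our input distributions depend on the target, and Equation 1 cancels terms much larger than the label. The bounds therefore do not address Gaussian inputs or networks with small norms.

## Appendix

## A Hiding the label: proofs

### A.1 Proof of Lemma 1

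**Pancakes.** The map $\tau$ discards its argument and draws from $Q$. Let $\delta$ be a power of two in $(q^{-C-2}/2,\,q^{-C-2}]$. Clip each coordinate of $u$ to $[-\lceil\log q\rceil,\lceil\log q\rceil]$ and round it to a multiple of $\delta$, obtaining $\bar u$. Encode $u$ by a constant bit and the binary digits of the integers $(\bar u_i+\lceil\log q\rceil)/\delta$. This takes $O(q\log q)$ bits, and every affine function of $\bar u$ is linear in them.

Round $v$ and the roots $t_r$ of $\mathrm{He}_k$ to the same grid. Choose an integer $c_k$ with $\Pr[c_k|\mathrm{He}_k(g)|\ge5]\ge3/4$ for standard Gaussian $g$. Define the one-state program

$$p_v(u)=c_k\prod_{r=1}^k\big(\langle\bar v,\bar u\rangle-\bar t_r\big).$$

Under either distribution, clipping occurs with probability $q^{-\omega(1)}$. When it does not occur,

$$|\langle\bar v,\bar u\rangle-\langle v,u\rangle|\le\delta q\lceil\log q\rceil+\delta\sqrt q\le\sigma.$$

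Under $P_v$, the projection $\langle v,u\rangle$ is within $O(\sigma\log q)$ of a root except with probability $q^{-\omega(1)}$. One factor is then $O(\sigma\log q)$ and the others are $O(1)$. This proves the claim for passes.

Under $Q$, the projection is standard Gaussian. Except with probability $q^{-\omega(1)}$, its magnitude is at most $\log q$ and $p_v(u)=c_k\mathrm{He}_k(\langle v,u\rangle)+o(1)$. We always have $|p_v|\le q^{O(1)}$. The claims for bets follow with $C_0=c_k\mathbb E|\mathrm{He}_k(g)|+1$.

**Group equations.** Fix an involution $\iota\in A_5$. The pairs $\{g,\iota g\}$ partition the group, so there is a map $\varphi:A_5\to\{\pm1\}$ with $\varphi(\iota g)=-\varphi(g)$. Let $\tau$ replace $b$ by $\iota b$, which preserves $Q$. Put

$$U=g_{1,i_1}\cdots g_{k,i_k},\qquad V=g_{k+1,i_{k+1}}\cdots g_{2k,i_{2k}},\qquad p_\kappa=\tfrac12\big(\varphi(U)-\varphi(bV^{-1})\big).$$

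A pass has $bV^{-1}=U$, so $p_\kappa=0$. A bet has $bV^{-1}=\iota U$, so $p_\kappa=\varphi(U)$.

Encode each of $i_1,\dots,i_{2k-1}$, and the pair $(i_{2k},b)$, by a one-hot vector. Both $U$ and $bV^{-1}$ are products of $k$ group elements, each determined by one of these vectors. In the regular representation, each factor is a $60\times60$ matrix that is linear in its one-hot vector. Since $\varphi$ extends to a linear functional, $p_\kappa$ is a degree-$k$ program with $120$ states. □

### A.2 Proof of Theorem 1

Equation 1 combines $2w$ programs with coefficients of size $q^{O(1)}$, which gives the size bounds.

**The game is won.** We show that, for all fixed keys and large $q$,

$$\Pr[Z_w<1]\le2q^{-k-1}.\tag{2}$$

Write $\xi_j=ys_jp_{\kappa_j}(u_j)$. Because $s_j$ is fresh, $\xi_j$ is symmetric conditional on the past.

In the group construction, each bet has $\xi_j$ uniform in $\{\pm1\}$. A first positive outcome in round $j$ gives $Z_j=2^{j-1}-(2^{j-1}-1)=1$, and later passes add zero. Thus $Z_w=1$ with probability $1-2^{-w}$, and $Z_w<0$ otherwise.

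For pancakes, put $Y_j=Z_j/K^{j-1}$, so that $Y_j=Y_{j-1}/K+\xi_j$. Suppose the game is not won before round $j$ and $Y_{j-1}=z$. Lemma 1 and symmetry give $\Pr[\xi_j\ge4]\ge1/4$. Hence

$$\Pr[Y_j<2]\le\frac34+\mathbb 1\{|z|>2K\}\le\frac34+\frac{|z|}{2K}.$$

Let $\mu=1/(8C_0)$, and choose $K\ge2$ with $(1/2+\mu)/K\le7\mu/8$. Under the same conditioning,

$$\mathbb E\big[(1+\mu|Y_j|)\,\mathbb 1\{Y_j<2\}\big]\le\frac34+\frac{|z|}{2K}+\frac{\mu|z|}K+\frac18\le\frac78(1+\mu|z|).$$

Iterating from $Y_0=0$, the probability of never winning is at most $(7/8)^w\le q^{-k-1}$.

At the winning round, $Z_j\ge2$. Except with probability $q^{-\omega(1)}$, later passes change the total by at most $wK^wq^{-C}\log^2q$. This is at most $1$ when $C\ge8(k+1)\ln K+1$ and $q$ is large. The choice is not circular, since $K$ depends only on $k$. This proves Equation 2.

By Equation 1, the event $Z_w\ge1$ implies $|f(x)|\ge1$ and $y=\operatorname{sign}f(x)$. In the group construction it implies $f(x)=y$.

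**A predictor gives a weak distinguisher.** Suppose a predictor succeeds with probability $9/16$ from $m=q^{k-\eta}$ examples. On other data, we stop it at its time bound.

For $0\le j\le w$, let $H_j$ be the following experiment. Draw the keys and generate $m+1$ pairs $(x,y)$ without conditioning. In each pair, run rounds $1,\dots,j$ as in the sampler. In later rounds, draw the sample from $Q$ and the sign uniformly. Give the predictor the first $m$ pairs and the last input, and accept if it returns the last label. Let $a_j$ be the acceptance probability.

In $H_0$, the last label is independent of everything the predictor sees, so $a_0\le1/2$. By Equation 2, the data in $H_w$ are within total variation distance $2(m+1)q^{-k-1}=o(1)$ of correctly labeled examples from $\mathcal D$. Therefore $a_w\ge9/16-o(1)$.

Given $m+1$ challenge samples, choose $J\in[w]$ uniformly and draw keys $\kappa_1,\dots,\kappa_{J-1}$. For each example, draw $y$ and run the first $J-1$ rounds. These determine whether round $J$ is a bet. Use the next challenge sample in round $J$, applying $\tau$ exactly when it is a bet. Fill later rounds from $Q$, draw the remaining signs uniformly, and run the acceptance test.

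A planted challenge produces $H_J$. A null challenge produces $H_{J-1}$, because the sample in round $J$ then has law $Q$ conditional on the past, whether or not $\tau$ was applied. For large $q$, the acceptance probabilities therefore differ by

$$\frac{a_w-a_0}{w}\ge\frac1{20w}.$$

**Amplification.** Suppose we have $R=\Omega(\log^3q)$ independent challenges, either all planted or all null. Compare their acceptance frequency with that of $R$ null challenges that we generate ourselves. Answer "planted" if it is larger by at least $1/(40w)$. By Hoeffding's inequality, the error is $\exp(-\Omega(R/w^2))=o(1)$. It remains to obtain independent challenges from a single one.

For pancakes, take $R=\lceil\log^3q\rceil$. Split $R(m+1)\le q^{k-\eta/2}$ samples into $R$ batches, and apply an independent uniform rotation to each batch. This preserves the null and gives independent uniform keys in the planted case.

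For group equations, start at size $q'$ with $(q')^{k-\eta/2}$ samples. Put $R=\lceil\log^3q'\rceil$ and $q=\lfloor q'/R\rfloor$, and choose $R$ disjoint subsets of $[q']$ of size $q$. A sample has all its indices in a given subset with probability at least $(2R)^{-2k}$. By a Chernoff bound, every subset receives $m+1$ samples with probability $1-o(1)$. The resulting challenges use disjoint parts of the key, so they are independent.

In either case, the hypothesis is contradicted. □

## B Proof of Theorem 2

**Simulation.** Let $f$ be the program of Theorem 1, with $D$ bits and $S$ states. Write $\psi_r=M_r(x)\cdots M_1(x)e_1$. Let $\Lambda_0=q^{O(1)}$ bound $\|\psi_r\|_\infty$ over all keys, Boolean inputs, and $r$. Set $\Lambda=2^{B+2}\Lambda_0$, with $B=0$ if only signs are revealed.

For $\ell=1,\dots,k-1$, hidden layer $\ell$ has the neurons

$$\chi_a^{(\ell)}=\mathrm{ReLU}(2x_a-x_1),\qquad h_{a,i}^{(\ell)}=\mathrm{ReLU}\big(2x_a-x_1+\psi_{\ell,i}/\Lambda\big),$$

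for $a\in[D]$ and $i\in[S]$. Since $x_1=1$ and $|\psi_{\ell,i}|/\Lambda\le1/4$,

$$\chi_a^{(\ell)}=x_a,\qquad h_{a,i}^{(\ell)}=x_a\big(1+\psi_{\ell,i}/\Lambda\big).\tag{3}$$

We check that these formulas define a bias-free network. The vector $\psi_1$ is linear in $x$. By Equation 3, both $x_a$ and $x_a\psi_{\ell,i}=\Lambda(h_{a,i}^{(\ell)}-\chi_a^{(\ell)})$ are linear in layer $\ell$. So is $\psi_{\ell+1}=\sum_aM_{\ell+1,a}(x_a\psi_\ell)$. Thus each preactivation is linear in the preceding layer, and $f=\psi_{k,1}$ is a linear readout of layer $k-1$.

The width is $n=D(S+1)=\tilde O(q)$. Pad the input with zeros to dimension $n$.

**Parts 1 and 2.** By Equation 3, every neuron with index $a$ has activation bit $x_a$. Its value is within $2^{-B-2}$ of $x_a$, so its rounded value is also $x_a$. The whole trace can therefore be computed from $x$.

Take $k=L+1$. A learner with $O(n^{k-\eta})$ examples uses at most $q^{k-\eta/2}$ examples for large $q$. It predicts a fresh label with probability at least $(3/4)^2=9/16$. With thresholded labels, this contradicts Theorem 1. In the group construction $f=\operatorname{sign}f$ on the support, so the same argument covers exact labels.

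**Part 3.** Take $k=L$ and append one hidden layer, with three neurons and readout

$$\mathrm{ReLU}(2f+x_1)-\mathrm{ReLU}(2f-x_1)-\mathrm{ReLU}(x_1).$$

Since $|f|\ge1$, this output is exactly $y=\operatorname{sign}f$. The first two new neurons are active exactly when $y=1$, and the third is always active. The training trace can thus be computed from $(x,y)$, and Theorem 1 applies as before. □

## C Proof of Theorem 3

Take the program of Theorem 1 at degree $2k$, where $k$ is chosen below. For softmax, use the group construction. Pad $D$ to a power of two $2^\lambda$, and index the bits by $0,\dots,D-1$. The network has $L=k(\lambda+2)+1$ layers.

**Tokens.** There are $T=kD+k+2$ *primary* tokens: an idle token $o$, state tokens $z_0,\dots,z_k$, and leaves $(r,a)$ for $r\in[k]$ and $0\le a<D$. Each has a *mirror* whose input vector is its negative, so $N=2T$. Bilinear scores are unchanged when both tokens are negated. By induction, each mirror remains the negative of its primary token at every layer.

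A token vector consists of:

- an address block in $\mathbb R^T$;
- one selector block in $\mathbb R^T$ per layer;
- a work block in $\mathbb R^D\otimes\mathbb R^{2S}$;
- an output block in $\mathbb R^S\oplus\mathbb R^S$;
- one label coordinate.

Thus $d,N=\tilde O(q)$. Primary token $t$ has address $e_t$. For $\ell<L$, its selector is $e_{\pi_\ell(t)}$, where $\pi_\ell$ is a routing table determined by $x$ and specified below. Token $z_0$ starts with work block $e_0\otimes(e_1,e_1)$. All other work blocks of primary tokens, and all output and label blocks, start at zero. No layer writes to addresses or selectors.

**Exact routing.** For $\ell<L$, let the score be $\ln2$ times the inner product of the query's $\ell$th selector with the source's address. A primary token $t$ gives score $\ln2$ to $\pi_\ell(t)$, score $-\ln2$ to the mirror of $\pi_\ell(t)$, and score zero elsewhere.

Hardmax uniquely selects $\pi_\ell(t)$. Softmax has unnormalized weights $2$, $1/2$, and $1$, and every other token cancels against its mirror. In both cases,

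$$\sum_ip_{\ell,t,i}h_i^{(\ell-1)}=\gamma\,h_{\pi_\ell(t)}^{(\ell-1)},$$

where $\gamma=1$ for hardmax and $\gamma=3/(4T+1)$ for softmax. We multiply every value map below by $1/\gamma$. Before the last layer, value maps read only the work block. Unspecified routes go to $o$, whose work block stays zero, so they have no effect.

**Evaluating both halves.** Define

$$\widetilde M_{r,a}=\operatorname{diag}\big(M_{r,a},\,M_{2k+1-r,a}^\top\big),\qquad \phi_0=(e_1,e_1),\qquad \phi_r=\sum_ax_a\widetilde M_{r,a}\phi_{r-1}.$$

The halves of $\phi_k$ are $M_k(x)\cdots M_1(x)e_1$ and $M_{k+1}(x)^\top\cdots M_{2k}(x)^\top e_1$. Their inner product is $f(x)$.

Suppose that $z_{r-1}$ holds $e_0\otimes\phi_{r-1}$. Stage $r$ has $\lambda+2$ layers.

1. *Copy.* Route $(r,a)$ to $z_{r-1}$ if $x_a=1$, with the identity on the work block. The leaf now holds $x_ae_0\otimes\phi_{r-1}$.
2. *Merge.* For $i=0,\dots,\lambda-1$, route $(r,a)$ to $(r,a+2^i)$ whenever $2^{i+1}$ divides $a$. Use the value map $e_j\otimes\phi\mapsto e_{(j+2^i)\bmod D}\otimes\phi$. By induction, each such leaf then holds $\sum_{0\le j<2^{i+1}}x_{a+j}e_j\otimes\phi_{r-1}$.
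3. *Look up.* Route $z_r$ to $(r,0)$, with value map $e_a\otimes\phi\mapsto e_0\otimes\widetilde M_{r,a}\phi$. Token $z_r$ now holds $e_0\otimes\phi_r$.

In stage $k$, the lookup instead writes $\phi_k$ to the output block. That block is therefore zero on all tokens except $z_k$ and its mirror.

**The last layer.** Give $z_k$ the zero selector and every other primary token the selector $e_o$. To the usual score, add $\ln2$ times the inner product of the query's first output half with the source's second output half.

Only the rows of $z_k$ and its mirror are affected by this addition. Token $z_k$ gives score $f(x)\ln2$ to itself, score $-f(x)\ln2$ to its mirror, and score zero elsewhere. Put $y=\operatorname{sign}f(x)$. Hardmax uniquely selects $z_k$ or its mirror according to $y$. For softmax we have $f(x)=y$, so the row has the same form as in the routing layers. In both cases the attended vector is $\gamma y\,h_{z_k}^{(L-1)}$.

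Let the last value map copy address coordinate $z_k$ to the label coordinate. Place $z_k$ last and read that coordinate. The network outputs exactly $y$.

**The reduction.** The input tokens are computable from $x$. All attention rows are rational and computable from $(x,y)$. A learner therefore gives a predictor for Theorem 1 with success probability at least $9/16$.

Since $2^L=2(4D)^k=\tilde O(q^k)$, this predictor runs in time polynomial in $q$. Its number of examples is at most

$$q^{\,2c+k\log_2(4-\eta)+o(1)}.$$

Choose the constant $k$ so that $2c+k\log_2(4-\eta)<2k-1$. This contradicts Theorem 1 at degree $2k$. □

## D Proof of Proposition 1

**Part 1.** Let $\alpha_j$ be the mean of the $j$th normalized Hermite polynomial under the planted marginal along $v$. Then $\alpha_0=1$, and $\alpha_j=0$ for $0<j<2k$. Gaussian smoothing multiplies the $j$th coefficient of $\zeta$ by $(1-\sigma^2)^{j/2}$. Cramér's inequality bounds every normalized Hermite polynomial at $t$ by $2e^{t^2/4}$. Since $\zeta$ is bounded, $\alpha_j^2\le C_1$ for a constant $C_1$ depending only on $k$.

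For the inner product $\rho$ of two independent keys, the squared norm in question is

$$\sum_{j_1+\dots+j_m\le\Delta}\mathbb E[\rho^{j_1+\dots+j_m}]\prod_i\alpha_{j_i}^2.$$

We have $0\le\mathbb E\rho^j\le(j/q)^{j/2}$. At most $m^s2^j$ tuples have $s$ nonzero entries and sum $j$, and they contribute only if $j\ge2ks$. For large $q$, the sum is therefore at most

$$1+2\sum_{s\ge1}\big(mC_1(4\Delta/q)^k\big)^s=1+o(1).$$

**Part 2.** Suppose that among $t\ge2$ equations no key variable occurs exactly once. Then each of the $2k$ positions contains at most $t/2$ distinct indices. This has probability at most

$$\left[\binom q{\lfloor t/2\rfloor}\Big(\frac t{2q}\Big)^t\right]^{2k}\le\Big(\frac{et}{2q}\Big)^{kt}.$$

A union bound over sets of size at most $\Delta$ gives $\sum_{t\ge2}\big(m(e\Delta/2q)^k\big)^t=o(1)$. Outside this event, every nonempty set of at most $\Delta$ equations has a variable that occurs once. The right-hand side containing it is uniform conditional on all other variables. Remove that equation and induct.

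**Part 3.** Let $G=A_5$ and let $\mathbb F$ be the field. Say that $F:G^r\to\mathbb F$ has *degree at most $s$* if it is a sum of functions of at most $s$ coordinates each. We prove a stronger claim by induction on $s$. If $r\ge2s+1$ and such an $F$ vanishes on all solutions of

$$c_0g_1c_1\cdots g_rc_r=b,$$

for fixed $c_i,b\in G$, then $F=0$. The proposition is the case $r=2k$, $s=k-1$, with every $c_i$ the identity.

For $s=0$, the function is constant and the equation has a solution. For $s\ge1$, fix adjacent positions $i,i+1$ and two assignments to them with the same value of $g_ic_ig_{i+1}$. Consider the difference of the two restrictions of $F$. Terms involving neither position cancel, so the difference has degree at most $s-1$ in the other $r-2$ variables. It vanishes on the solutions of an equation of the same form, so it is zero by induction.

Thus $F$ is invariant under all such changes of adjacent pairs. Working from left to right, these changes set $g_1,\dots,g_{r-1}$ to the identity. Hence $F=\Psi(c_0g_1\cdots g_rc_r)$ for some $\Psi:G\to\mathbb F$.

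Extend $\Psi$ linearly to the group algebra $\mathbb F[G]$, and let $I$ be the ideal spanned by the differences $g-g'$. Since $s<r$, taking a difference in every coordinate annihilates $F$. Therefore $\Psi$ vanishes on $c_0Ic_1\cdots Ic_r=I^r$.

The map $g\mapsto g-1$ is a homomorphism from $G$ to the additive group $I/I^2$, and its image spans that space. Since $A_5$ has no nontrivial abelian quotient, $I=I^2$, and so $I^r=I$. It follows that $\Psi$ is constant. Finally, $\Psi(b)=0$, so $F=0$. □
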